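# “Someone experiences model decay, but who?” Exact Limits for Detecting and Naming Subgroups Harmed by Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate shift can lower a model's accuracy in one subgroup far more than it does on average. The SHIFT framework of Singh et al. (2025) asks whether any large subgroup is harmed in this way, and answers by fitting a candidate subgroup and testing it. We ask what is lost by going through a candidate. Assuming only a known bound on the density ratio, we find the exact threshold for detecting that a harmed subgroup exists (*Whether?*) and the exact threshold for naming one (*Who?*). The two differ. For a three-group shift, a sample of fixed size proves that some subgroup is harmed, yet no sample size lets a valid procedure name one, or even give a finite list containing one. We also find the largest possible gap as the minimum subgroup size tends to zero: if naming can certify a decay of $a\ge0$, detection can certify at most $(1+a)/2$, and this is sharp. In the same limit, the outcome shift test has no gap.

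## 1. Introduction

An audit of a transferred model can reach two kinds of conclusion: that some subgroup has lost accuracy, or that a particular subgroup has. SHIFT (Singh et al., 2025) poses hypotheses of the first kind, on the grounds that such omnibus questions should need less data. Its procedure delivers conclusions of the second kind, since it rejects only when a fitted subgroup shows decay on held-out data. Its authors note that this may be conservative.

For instance, suppose a readmission model moves from one hospital to another, and the auditor will not assume that the fitted nuisance models converge quickly. She tries many candidate subgroups and can certify none. Could the same data still prove that a harmed subgroup exists?

We show that they can. Variation too fine for the sample to resolve may explain away the decay of every subgroup the auditor proposes. But that same variation may necessarily create another harmed subgroup, which is too finely structured for her to find. Every explanation of the data then contains a harmed subgroup, although no subgroup is harmed in all of them.

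The contributions are:

- Exact thresholds for detection and for naming, at every tolerance and minimum subgroup size. Below its threshold each task is impossible at every sample size. Above it, a procedure with finite-sample validity is consistent.
- A separation at a tolerance and subgroup size used in SHIFT's experiments. Detection takes a fixed number of observations. Naming takes at least order $2^{d/2}$ with $d$ binary features, and is impossible with a continuous feature.
- A geometric description of both thresholds for small subgroups, a mild condition under which they must differ, and the sharp bound on their difference.

## 2. Related Work

Three areas are closest to this work (Table 1).

**Decomposing model performance.** Cai et al. (2023) attribute a change in average performance to covariate and outcome shifts. SHIFT maximizes each contribution over subgroups. Its guarantees assume rates for the nuisance estimators, so our impossibility results do not contradict them.

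**Inference without smoothness.** Shah and Peters (2020) show that no universally valid test of conditional independence has power. Barber (2020) finds the optimal length of distribution-free intervals in binary regression. We borrow two ideas from her: hiding a mean-preserving perturbation in the feature space, and attaining the resulting bound with a partition of small “blur.” Minimizing a functional over a confidence region follows Donoho (1988). Under covariate shift, Ben-David and Urner (2012) prove lower bounds of order the square root of the domain size. Liu et al. (2026) show that the unseen alignment of weights and losses can prevent certification of a weighted risk. In our problem, hiding that alignment changes which subgroups are harmed, and this produces two distinct thresholds.

**Bounds and discovery.** Our bound for one fixed subgroup is a Fréchet bound, familiar from partial identification (Horowitz and Manski, 1995) and sensitivity analysis (Dorn and Guo, 2023). Kong and Valiant (2018) show that estimating how well one could predict can take fewer samples than learning a predictor. Here the corresponding sample sizes are finite and infinite.

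*Table 1. Comparison with prior results.*

| Result | Quantity | Assumes nuisance rates? | Conclusion |
|---|---|---|---|
| SHIFT | Worst subgroup decay | Yes | Test via fitted subgroups |
| Shah–Peters hardness | Conditional independence | No | No power |
| Barber | One regression function | No | Optimal interval length |
| Liu et al. hardness | Weighted risk | No | Obstacle to certification |
| **This work** | Worst subgroup decay | No | Exact, distinct limits for detecting and naming |

## 3. Framework for Detecting and Naming

Features $X$ lie in a standard Borel space, $Y$ is binary, $f$ is a fixed binary classifier, and $\ell=\mathbb 1\{Y\ne f(X)\}$. We observe $n$ independent labeled points from each of a source $P_0$ and a target $P_1$. Write $P=(P_0,P_1)$ and $Z(x)=E_0[\ell\mid X=x]$.

**Condition 3.1.** The covariate density ratio $\pi=dP_1^X/dP_0^X$ exists and is at most a known constant $\Gamma>1$.

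This holds, for example, if the target is a subpopulation making up a share $1/\Gamma$ of the source. Let $\mathcal P$ contain all pairs satisfying it. Put $U=\pi/\Gamma$ and $W=(U,Z)\in[0,1]^2$. A *profile* is a law on $[0,1]^2$ whose first coordinate has mean $1/\Gamma$. The profile of $P$ is the source law of $W$.

A subgroup is a membership function $h(x)\in[0,1]$. Fix $\epsilon\in(0,1)$ and $\tau\ge0$. Call $h$ *large* if $E_0h\ge\epsilon$ and $E_1h=\Gamma E_0[hU]\ge\epsilon$. Its decay due to covariate shift is
$$
\Delta(h)=\frac{E_0[hUZ]}{E_0[hU]}-\frac{E_0[hZ]}{E_0[h]}.
$$
Call $h$ *harmed* if it is large and $\Delta(h)>\tau$. When $P_0^X$ is atomless, some indicator has the same four integrals as $h$ (Dvoretzky et al., 1951), so fractional membership changes nothing.

SHIFT's maximum conditional-mean discrepancy is $M_\epsilon=\sup_{h\text{ large}}\Delta(h)$. Replacing $h$ by $E_0[h\mid W]$ shows that it depends only on the profile. We evaluate such quantities at $P$ or at its profile interchangeably.

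> **Hypothesis 3.2 (Aggregate covariate shift).** $H_0$: no subgroup is harmed, that is, $M_\epsilon(P)\le\tau$.

### 3.1 Detection: *Whether?*

A test is *valid* if it rejects with probability at most $\alpha$ at every $P\in\mathcal P$ satisfying $H_0$.

Call $\nu'$ a *spread* of $\nu$ if there are $W\sim\nu$ and $W'\sim\nu'$ in $[0,1]^2$ with $E[W'\mid W]=W$. The *detectable decay* is
$$
D_\epsilon(\nu)=\inf\{M_\epsilon(\nu'):\nu'\text{ is a spread of }\nu\}.
$$

**Theorem 3.3.**

(a) *If $P_0^X$ is atomless and $D_\epsilon(P)<\tau$, every valid test has power at most $\alpha$ at $P$, for every $n$.*

(b) *There are valid tests whose power tends to one at every $P\in\mathcal P$ with $D_\epsilon(P)>\tau$.*

### 3.2 Naming: *Who?*

A naming procedure returns a finite, possibly empty, list of subgroups. It is *valid* if, at every $P\in\mathcal P$, the probability of a nonempty list with no harmed member is at most $\alpha$. It need not say which member is harmed.

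Let $F(u,z)=(u+z-1)_+$. The *nameable decay* is
$$
N_\epsilon=\sup_{h\text{ large}}L(h),\qquad
L(h)=\frac{E_0[hF(W)]}{E_0[hU]}-\frac{E_0[hZ]}{E_0[h]}.
$$

**Theorem 3.4.**

(a) *If $P_0^X$ is atomless and $N_\epsilon(P)<\tau$, every valid naming procedure returns a nonempty list at $P$ with probability at most $\alpha$, for every $n$.*

(b) *There are valid procedures that return a single subgroup with probability tending to one at every $P\in\mathcal P$ with $N_\epsilon(P)>\tau$.*

(c) *Suppose $N_\epsilon(P)\le\tau-\gamma$ with $\gamma>0$, and the feature space has a finite partition into cells of source mass at most $\kappa\le1$. There are a random $P^\xi\in\mathcal P$ and a constant $C=C(\Gamma,\epsilon,\gamma)$ with the following properties. The law of the data from $P^\xi$, averaged over $\xi$, is within total variation $Cn\sqrt\kappa$ of that from $P$. Any list of at most $J$ subgroups computed from these data contains one harmed under $P^\xi$ with probability at most*
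$$
C\big(n\sqrt\kappa+Je^{-1/(C\kappa)}\big).
$$

Part (c) applies to all procedures, valid or not.

**Connection between the thresholds.** The function $F$ is convex and $F(u,z)\le uz$. So for a spread $W'$ and a subgroup $h=h(W)$,
$$
E[hU'Z']\ge E[hF(W')]\ge E[hF(W)], \tag{1}
$$
while the other three integrals in $\Delta$ are unchanged. Hence $N_\epsilon\le D_\epsilon\le M_\epsilon$. One spread gives equality in (1) for all such $h$ at once (Appendix B). Any gap between $N_\epsilon$ and $D_\epsilon$ therefore comes from subgroups that depend on the hidden $W'$.

**Connection to sample splitting.** Suppose detectors are fitted on one split, and the other split is used to test, at level $\alpha$ over $\mathcal P$, that none of them is harmed. Returning the detectors upon rejection is a valid naming procedure. Every such test is thus limited by $N_\epsilon$, however the detectors are fitted.

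## 4. Inference Procedure

The same two steps attain both thresholds. Neither uses target labels.

**Step 1. Partition the feature space.** Choose $k$ cells, in advance or on separate training data. Let $\bar W=E_0[W\mid\text{cell}]$, and define the blur $b=E_0\|W-\bar W\|_1$. A natural choice is to bin fitted values of $(U,Z)$.

**Step 2. Check every plausible table of cell probabilities.** Let $p_j$ and $q_j$ be the source and target masses of cell $j$, and let $e_j=P_0(\text{cell }j,\ \ell=1)$. Collect them as $\theta_P=(e,p-e,q)$, with empirical version $\hat\theta$. Let $\hat\Theta$ contain all probability tables $\theta$ of this form with $q_j\le\Gamma p_j$ for all $j$ and
$$
\|\theta-\hat\theta\|_1\le r:=3\sqrt{k/n}+2\sqrt{\log(1/\alpha)/n}.
$$
Each $\theta$ gives cell $j$ the mass $p_j$ and the value $W=(q_j/(\Gamma p_j),\,e_j/p_j)$. This defines a profile $\nu_\theta$.

- *Detect:* reject if $D_\epsilon(\nu_\theta)>\tau$ for every $\theta\in\hat\Theta$.
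- *Name:* enumerate the rational-valued $h$ that are constant on cells. Return the first, if any, that is large and has $L(h)>\tau$ under every $\theta\in\hat\Theta$.

**Theoretical properties.** Throughout, let $K=8\Gamma/(\epsilon(1-\epsilon))$.

**Theorem 4.1.** *Both procedures are valid for every $n$ and every partition. The test has power at least $1-\alpha$ if $D_\epsilon(P)>\tau+K(b+8r)$. Suppose $k/n\to0$ and $b\to0$. Then, with probability tending to one, the test rejects if $D_\epsilon(P)>\tau$, and a subgroup is returned if $N_\epsilon(P)>\tau$.*

## 5. Results

### 5.1 A shift that can be detected but not named

*Table 2. A three-group profile with $\Gamma=5$.*

| Group | Source share | Target share | Source error rate | $(U,Z)$ |
|---|---|---|---|---|
| $G_1$ | 0.4 | 0.5 | 0 | $(1/4,\ 0)$ |
| $G_2$ | 0.4 | 0 | 1/3 | $(0,\ 1/3)$ |
| $G_3$ | 0.2 | 0.5 | 2/3 | $(1/2,\ 2/3)$ |

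**Theorem 5.1.** *For this profile and every $\epsilon\le0.06$, we have $N_\epsilon=0$ and $D_\epsilon\ge1/15$.*

**Detection takes a fixed sample size, while naming is impossible.** Take $\tau=\epsilon=0.05$, as in SHIFT's insurance study. With the three groups as cells, the blur is zero. The test therefore has power $1-\alpha$ once $n\ge n_0(\alpha)$, whatever the other features are. If one of those features is continuous, no valid procedure names a subgroup with probability above $\alpha$, at any $n$ or any positive tolerance.

**With binary features, the gap is exponential.** Let the other features be $d$ independent fair bits, and apply Theorem 3.4(c) with $\kappa=2^{-d}$. For $n\ge n_0$, the test correctly rejects at $P^\xi$ with probability at least $1-2\alpha-Cn2^{-d/2}$. For large $d$, finding a harmed subgroup with probability $1/2$ takes at least order $2^{d/2}$ observations, even with $\exp(2^d/(2C))$ guesses.

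Both thresholds are Lipschitz in the profile (Lemma A.2). So $N_\epsilon<0.05<D_\epsilon$ holds on an open set of profiles, and the zeros in Table 2 are only a convenience.

### 5.2 How large can the gap be?

Let $M_0,D_0,N_0$ be the increasing limits as $\epsilon\downarrow0$. For compact $S\subseteq[0,1]^2$, define
$$
m(S)=\sup\ (z-z')\,\frac{\sqrt u-\sqrt{u'}}{\sqrt u+\sqrt{u'}}.
$$
The supremum runs over *increasing pairs*, meaning $(u,z),(u',z')\in S$ with $u>u'$ and $z>z'$. It is zero if there are none.

**Theorem 5.2.** *Let $S$ be the support of the profile.*

(a) *$M_0=m(S)$, and $D_0=\min\{m(S'):S'\subseteq[0,1]^2\text{ compact},\ S\subseteq\operatorname{conv}S'\}$.*

(b) *$N_0>0$ if and only if $S$ contains points with $u+z>1>u'+z'$ and*
$$
\sqrt{(u+z-1)(1-u'-z')}>\sqrt{(1-z)z'}+\sqrt{(1-u)u'}. \tag{2}
$$

The fraction in $m$ is the contraction coefficient of Birkhoff (1957), and the case $M_0=0$ parallels the uniform conditional stochastic order of Whitt (1980).

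By (a), $D_0=0$ exactly when $S$ lies in the convex hull of a compact set with no increasing pair. One such set is $\{(0,0),(1,0),(0,1)\}$. So detecting any positive decay requires $\pi/\Gamma+Z>1$ somewhere.

**Theorem 5.3.**

(a) *If $\pi$ and $Z$ are bounded away from zero and $N_0>0$, then $D_0>N_0$.*

(b) *Always $D_0\le(1+\max(N_0,0))/2$. For every $\Gamma>1$ and $a\in[0,1)$,*
$$
\sup\{D_0(\nu):N_0(\nu)=a\}=\frac{1+a}{2}.
$$

Thus naming is strictly conservative under a mild condition. Detection can certify a drop of nearly 50 percentage points in cases where naming certifies none.

### 5.3 Outcome shifts have no gap

SHIFT's aggregate outcome test replaces $\Delta(h)$ by $E_1[h(Z_1-Z)]/E_1h$, where $Z_1(x)=E_1[\ell\mid X=x]$. Define harm and validity accordingly. Let $g=Z_1-\min(1,Z/U)$ on $\{U>0\}$, and let $g^*$ be its essential supremum under $P_1$.

**Proposition 5.4.** *If $P_0^X$ is atomless and $g^*<\tau$, no valid outcome test has power above $\alpha$ at $P$. If $g^*>\tau$, then for all small $\epsilon$ a valid procedure names a subgroup with probability tending to one.*

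## 6. Conclusion

Without assumptions on the nuisance models, SHIFT's omnibus covariate question can be answered in cases where no subgroup can be named. We have located both thresholds and the largest gap between them for small subgroups. The theorems concern 0–1 loss and do not cover the case where a threshold equals $\tau$. The constant $K$ is crude, so $n_0$ is far from a practical sample size, and we give no efficient algorithm for evaluating $D_\epsilon$.

## Impact Statement

An auditor who must name the affected group before reporting harm can miss harm that the data establish. Conversely, a valid omnibus rejection does not imply that anyone can identify the group to which a targeted repair should apply.

# Appendix

**Table of contents**

- Appendix A proves continuity of the thresholds.
- Appendix B proves the impossibility results.
- Appendix C analyzes the procedures.
- Appendices D–F prove the results of Section 5.

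## A. Continuity of the thresholds

For $0\le x\le y$ and $0\le x'\le y'$ with $y,y'>0$,
$$
|x/y-x'/y'|\le(|x-x'|+|y-y'|)/y. \tag{3}
$$
Let $\phi$ be either $uz$ or $F$. Both satisfy $0\le\phi\le u$ and are 1-Lipschitz for $\|\cdot\|_1$. Write
$$
v(h)=(Eh,\ EhU,\ EhZ,\ Eh\phi(W)),\qquad \Psi(v)=v_4/v_2-v_3/v_1 .
$$
Then $\Psi(v(h))$ is $\Delta(h)$ or $L(h)$, respectively.

**Lemma A.1.** *Suppose $0\le v_3\le v_1$, $0\le v_4\le v_2$, $\min(v_1,\Gamma v_2)\ge\epsilon$, and $\|v-v(h)\|_\infty\le\delta$. Then some large $h'$ has $\Psi(v(h'))\ge\Psi(v)-K\delta$.*

*Proof.* Put $t=\Gamma\delta/(1-\epsilon)$. If $t>1$, then $K\delta>2$ and $h'=1$ works. Otherwise let $h'=(1-t)h+t$. Both of its prevalences are at least $(1-t)(\epsilon-\Gamma\delta)+t\ge\epsilon$. Passing from $v$ to $v(h')$ changes each of $v_1,\Gamma v_2,v_3,\Gamma v_4$ by at most $t+\Gamma\delta\le2t$. By (3), $\Psi$ changes by at most $8t/\epsilon=K\delta$. ∎

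**Lemma A.2.** *On profiles, $M_\epsilon$, $N_\epsilon$ and $D_\epsilon$ are $K$-Lipschitz for the Wasserstein distance with cost $\|\cdot\|_1$. In particular, they are weakly continuous.*

*Proof.* Couple two profiles with $E\|W-\tilde W\|_1=\delta$. The moment vectors of any $h$ under $W$ and $\tilde W$ differ by at most $\delta$. Lemma A.1 then gives the claim for $M_\epsilon$ and $N_\epsilon$.

For $D_\epsilon$, take a spread $W'$ of $W$, conditionally independent of $\tilde W$ given $W$. Set $\tilde U'=U'$ if $\tilde U=U$, and otherwise
$$
\tilde U'=U'\,\frac{\tilde U}{U}\ \ \text{ if }\tilde U<U,\qquad
1-\tilde U'=(1-U')\,\frac{1-\tilde U}{1-U}\ \ \text{ if }\tilde U>U.
$$
Define $\tilde Z'$ in the same way. Given $(W,\tilde W)$, the vector $\tilde W'$ has mean $\tilde W$, and each coordinate of $\tilde W'-W'$ has constant sign. So $\tilde W'$ is a spread of $\tilde W$ with $E\|\tilde W'-W'\|_1=\delta$. Apply the bound for $M_\epsilon$ and take the infimum over $W'$. ∎

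## B. Impossibility results

**Outline.** We realize a spread independently in many small cells. The sample rarely visits a cell twice, so it cannot reveal the spread, and it says almost nothing about unvisited cells.

Any spread can be written as $\Phi(W,s)$, where $s$ is independent and uniform on $[0,1]$, and $\Phi$ is measurable with $\int_0^1\Phi(w,s)\,ds=w$. Take a finite partition into cells of source mass at most $\kappa$, and independent uniforms $\xi_j$. For $x$ in cell $j$, put
$$
W^\xi(x)=(U^\xi(x),Z^\xi(x))=\Phi(W(x),\xi_j).
$$
To normalize, let $\tilde U^\xi=(1-t)U^\xi$ if $E_0U^\xi\ge1/\Gamma$, and $\tilde U^\xi=(1-t)U^\xi+t$ otherwise. Choose $t\in[0,1]$ so that $E_0\tilde U^\xi=1/\Gamma$. Then
$$
|\tilde U^\xi-U^\xi|\le t\le c_\Gamma|E_0U^\xi-1/\Gamma|,\qquad c_\Gamma=\Gamma^2/(\Gamma-1). \tag{4}
$$
Define $P^\xi\in\mathcal P$ to have density ratio $\Gamma\tilde U^\xi$ and source conditional loss $Z^\xi$. It shares $P_0^X$ and $P_1(y\mid x)$ with $P$. Let $\Pi$ be the joint law of $\xi$ and data $O$ drawn from $P^\xi$.

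**Lemma B.1.** *There is a law $\Pi^*$ for $(\xi,O)$ with the following properties.*

(i) *$O$ has its law under $P$.*

(ii) *For any $[0,1]$-valued measurable $\psi(x,w)$, which may depend on $O$, let*
$$
R_\psi=\Big|E_0\psi(X,W^\xi(X))-E_0\!\int_0^1\psi(X,\Phi(W(X),s))\,ds\Big|.
$$
*Then $\Pi^*(R_\psi>2n\kappa+\eta\mid O)\le2e^{-2\eta^2/\kappa}$ for all $\eta>0$.*

(iii) *$\mathrm{TV}(\Pi,\Pi^*)\le C_\Gamma n\sqrt\kappa$, where $C_\Gamma$ depends only on $\Gamma$.*

*Proof.* Use the base measure $P_0^X\otimes\text{counting}$ for each source observation $(x,\ell)$, and $P_0^X(dx)P_1(dy\mid x)$ for each target observation. The likelihood under $P$ is
$$
\Lambda=\prod_{\text{source}}Z(x_i)^{\ell_i}(1-Z(x_i))^{1-\ell_i}\prod_{\text{target}}\Gamma U(x_i).
$$
Let $\Lambda^\xi$ be the same product with $W^\xi$ in place of $W$. Let $\mathcal D$ be the event that the $2n$ observations lie in distinct cells. Then $P(\mathcal D^c)\le2\Gamma n^2\kappa$. On $\mathcal D$, independence across cells gives $E_\xi\Lambda^\xi=\Lambda$.

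Define $\Pi^*$ by first drawing $O$ from $P$. On $\mathcal D$, draw $\xi$ with density $\Lambda^\xi/\Lambda$. Off $\mathcal D$, draw it uniformly. This gives (i).

Given $O$, the $\xi_j$ of unvisited cells are independent uniforms. Visited cells have total mass at most $2n\kappa$, and the squared cell masses sum to at most $\kappa$. Hoeffding's inequality gives (ii). The corresponding variance bound and (4) give $E^*t\le c_\Gamma(2n\kappa+\sqrt\kappa)$.

The likelihood under $P^\xi$ is at least $(1-t)^n\Lambda^\xi\ge(1-nt)\Lambda^\xi$. So every event $\mathcal E$ satisfies
$$
\Pi(\mathcal E)\ge\Pi^*(\mathcal E)-P(\mathcal D^c)-nE^*t .
$$
This proves (iii) when $n\sqrt\kappa\le1$. Otherwise (iii) is trivial. ∎

*Proof of Theorem 3.3(a).* Choose $\Phi$ to represent a spread $\nu'$ with $M_\epsilon(\nu')<\tau$. Since $P_0^X$ is atomless, we may let $\kappa\to0$ with $n$ fixed.

For continuous $\psi$, the variable $E_0\psi(W^\xi)$ has mean $\int\psi\,d\nu'$ and variance at most $\kappa\|\psi\|_\infty^2$. With (4), this shows that the profile of $P^\xi$ converges weakly to $\nu'$ in probability. By Lemma A.2, $P^\xi$ satisfies $H_0$ with probability tending to one. A valid test therefore rejects under $\Pi$ with probability at most $\alpha+o(1)$. By Lemma B.1, the same holds under $P$. ∎

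*Proof of Theorem 3.4(c).* The total variation claim follows from Lemma B.1. Use
$$
\Phi((u,z),s)=(\mathbb 1\{s\le u\},\ \mathbb 1\{s>1-z\}),
$$
whose two coordinates have expected product $F(u,z)$. Let $\eta=\gamma/(2K(1+c_\Gamma))$. We may assume $2n\kappa\le\eta$, since otherwise the claimed bound exceeds one for $C\ge2/\eta$.

Work under $\Pi^*$, and condition on $O$ and on the procedure's own randomness. Apply Lemma B.1(ii) to $\psi=u$, and to $h(x)u$, $h(x)z$ and $h(x)uz$ for each listed $h$. Except with probability $2(3J+1)e^{-2\eta^2/\kappa}$, all these deviations are at most $2\eta$.

By (4), the four integrals defining $\Delta(h)$ under $P^\xi$ are then within $2\eta(1+c_\Gamma)=\gamma/K$ of those defining $L(h)$ under $P$. If a listed $h$ were harmed under $P^\xi$, Lemma A.1 would give $N_\epsilon(P)>\tau-\gamma$, a contradiction. Lemma B.1(iii) transfers the bound to $\Pi$. ∎

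*Proof of Theorem 3.4(a).* Apply (c), replacing lists longer than $J$ by the empty list. Validity at each $P^\xi$ gives
$$
P(1\le\text{list length}\le J)\le\alpha+2Cn\sqrt\kappa+CJe^{-1/(C\kappa)}.
$$
Let $\kappa\to0$ and then $J\to\infty$. ∎

## C. Guarantees for the procedures

*Proof of Theorem 4.1.* **Validity.** By Cauchy–Schwarz, $E\|\hat\theta-\theta_P\|_1\le2\sqrt{2k/n}\le3\sqrt{k/n}$. Changing one of the $2n$ observations changes this norm by at most $2/n$. McDiarmid's inequality gives $\theta_P\in\hat\Theta$ with probability at least $1-\alpha$.

The profile $\nu_{\theta_P}$ is the law of $\bar W$, and $W$ is a spread of $\bar W$. Hence $D_\epsilon(\nu_{\theta_P})\le M_\epsilon(P)$. Conditioning on the cell as in (1), every $h$ constant on cells has $\Delta(h)$ under $P$ at least $L(h)$ under $\theta_P$, with the same prevalences. So neither procedure errs when $\theta_P\in\hat\Theta$.

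**Power of the test.** Given $\theta$ and $\theta'$, couple their cell indices maximally. Mismatches cost at most $\|p-p'\|_1$ in expectation. Applying (3) within matched cells bounds the Wasserstein distance between $\nu_\theta$ and $\nu_{\theta'}$ by
$$
3\|p-p'\|_1+\|e-e'\|_1+\|q-q'\|_1\le4\|\theta-\theta'\|_1 .
$$
By Lemma A.2, every $\theta\in\hat\Theta$ satisfies
$$
D_\epsilon(\nu_\theta)\ge D_\epsilon(P)-K\big(b+4r+4\|\hat\theta-\theta_P\|_1\big).
$$
Both claims about power follow.

**Success of naming.** Suppose $N_\epsilon(P)>\tau$, and take a large $h$ with $L(h)>\tau$. After mixing $h$ slightly with the constant 1, both prevalences strictly exceed $\epsilon$ and still $L(h)>\tau$.

Let $h_j$ be rational and within $1/n$ of the source average of $h$ on cell $j$. Under $\theta$, the four integrals of this subgroup are
$$
\sum_jh_j\,\big(p_j,\ q_j/\Gamma,\ e_j,\ (q_j/\Gamma+e_j-p_j)_+\big).
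$$
Each is within $1/n+b+\|\theta-\theta_P\|_1$ of the corresponding integral of $h$ under $P$. This error tends to zero in probability, uniformly over $\hat\Theta$. So a qualifying subgroup exists with probability tending to one. ∎

*Proof of Theorems 3.3(b) and 3.4(b).* Take nested finite partitions that generate the Borel sets, refined slowly enough that $k/n\to0$. Martingale convergence gives $b\to0$ at every $P$. Apply Theorem 4.1. ∎

## D. The three-group shift

*Proof of Theorem 5.1.* **Naming.** Suppose $h$ takes source masses $a_1,a_2,a_3$ from the three groups. Since $F$ is $1/6$ on $G_3$ and zero elsewhere,
$$
3L(h)=\frac{2a_3}{a_1+2a_3}-\frac{a_2+2a_3}{a_1+a_2+a_3}
\le\frac{2a_3}{a_1+2a_3}-\frac{a_2+2a_3}{a_1+a_2+2a_3}\le0 .
$$
The subgroup $G_1$ is large and attains zero.

**Detection.** Take any spread, keep the group labels, and write $(U,Z)$ for the spread values. Group means are unchanged. In particular, $Z=0$ on $G_1$ and $U=0$ on $G_2$. On the unit square,
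$$
u+z-1\le z(2u-1)_++u(2z-1)_+ .
$$
This is clear if $u,z\le\frac12$. The right side minus the left is $(1-u)(1-2z)$ if $u>\frac12\ge z$, and symmetrically if $z>\frac12\ge u$. It is $(2u-1)(2z-1)$ if both exceed $\frac12$.

Let $E_3$ denote the source mean within $G_3$. Set $I_1=E_3[Z(2U-1)_+]$ and $I_2=E_3[U(2Z-1)_+]$. Then $I_1+I_2\ge1/6$, so $I_1\ge1/10$ or $I_2\ge1/15$.

*Case $I_1\ge1/10$.* Let $h=1$ on $G_3\cap\{U>\frac12\}$, let $h=E_3(2U-1)_+$ on $G_1$, and let $h=0$ elsewhere. Direct calculation gives
$$
Eh=0.2\,E_3[(4U-1)\mathbb 1\{U>\tfrac12\}],\qquad E[hU]=\tfrac12Eh,\qquad \Delta(h)=\frac{0.2\,I_1}{Eh}.
$$
For $U\le1$ we have $3(2U-1)\le4U-1\le3U$. Hence $0.06\le0.6I_1\le Eh\le0.3$. The target prevalence is $\frac52Eh$. So $h$ is large and $\Delta(h)\ge\frac23I_1\ge1/15$.

*Case $I_2\ge1/15$.* Let $h$ indicate $G_2\cup H$, where $H=G_3\cap\{Z>\frac12\}$. Its source prevalence is at least $0.4$. Its target prevalence is $x=E_3[U\mathbb 1_H]\in[I_2,\frac12]$, so $h$ is large. The first ratio in $\Delta(h)$ equals $\frac12+I_2/(2x)\ge\frac12+I_2$.

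Put $y=E[Z\mathbb 1_H]$, so that $y\le\min(E\mathbb 1_H,\,2/15)$. The second ratio is
$$
\frac{2/15+y}{0.4+E\mathbb 1_H}\le\frac{2/15+y}{0.4+y}\le\frac12 .
$$
So $\Delta(h)\ge I_2\ge1/15$. In both cases the spread has $M_\epsilon\ge1/15$. ∎

## E. Small subgroups

For a law $\mu$ on the square with $\mu(u)>0$, write
$$
\Delta(\mu)=\mu(uz)/\mu(u)-\mu(z),\qquad L(\mu)=\mu(F)/\mu(u)-\mu(z).
$$
The laws $h\nu/\nu(h)$ are weakly dense among the laws on $S=\operatorname{supp}\nu$, because they include finite mixtures of $\nu$ conditioned on small balls. So $M_0$ and $N_0$ are the suprema of $\Delta$ and $L$ over laws on $S$.

On any compact set, laws with at most two atoms suffice for these suprema. Indeed, once $\mu(u)=\omega$ is fixed, the objective is $\mu(\phi/\omega-z)$. Its maximum corresponds to a boundary point of the convex hull of the compact planar set $\{(u,\phi/\omega-z)\}$. Such a point is a mixture of two points of the set.

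*Proof of Theorem 5.2.* (a) Give $(u,z)$ and $(u',z')$ weights in the ratio $\lambda:1$, where $u\ge u'$. Then
$$
\Delta=\frac{(z-z')(u-u')}{u+u'+\lambda u+u'/\lambda}.
$$
The infimum of the denominator over $\lambda>0$ is $(\sqrt u+\sqrt{u'})^2$. A single atom gives $\Delta=0$. Hence the supremum of $\Delta$ over laws on $S$ is $m(S)$.

The spreads of $\nu$ form a weakly compact set, because the conditions $E[\psi(W)(W'-W)]=0$, for continuous $\psi$, are closed. By Lemma A.2, the sets of spreads with $M_\epsilon\le D_0$ are nonempty and compact. They are nested as $\epsilon\downarrow0$, so they have a common member. Since also $D_0\le M_0(\nu')$ for every spread, $D_0=\min_{\nu'}m(\operatorname{supp}\nu')$.

If a spread is supported in $S'$, then $S\subseteq\operatorname{conv}S'$. Conversely, if $S\subseteq\operatorname{conv}S'$, every finitely supported law on $S$ has a spread supported in $S'$. Taking a weak limit of the couplings, so does $\nu$. This proves (a).

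(b) Assign to each $(u,z)$ the $2\times2$ probability table
$$
t_{11}=F,\qquad t_{10}=u-F,\qquad t_{01}=z-F,\qquad t_{00}=(1-u-z)_+ .
$$
For the table averaged under $\mu$, we have $\mu(u)L(\mu)=t_{11}t_{00}-t_{10}t_{01}$. So a two-point law can have $L>0$ only if $u+z>1>u'+z'$. With weights in the ratio $\lambda:1$, the condition is then
$$
(u+z-1)(1-u'-z')>(1-z)z'+(1-u)u'+\lambda(1-u)(1-z)+u'z'/\lambda .
$$
Taking the infimum of the right side over $\lambda$ gives (2). ∎

*Proof of Theorem 5.3(a).* Since $u$ is bounded away from zero on $S$, some two-point law $\mu$ attains $N_0$. As $N_0>0$, it has an atom $(u',z')$ with $u'+z'<1$. Let $S'$ attain $D_0$. Replace each atom of $\mu$ by a finitely supported law on $S'$ with the same mean, and call the result $\mu'$. By (1),
$$
N_0=L(\mu)\le\Delta(\mu')\le m(S')=D_0 .
$$

Suppose $D_0=N_0$. Then $\mu'$ maximizes $\Delta$ over laws on $S'$, and equality holds in (1). So $uz=0$ at every atom replacing $(u',z')$. Because $u',z'>0$, one of these atoms has $u=0$, and another has $u>0$ and $z=0$.

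Write $\mu'=(1-t)\mu_0+t\mu_+$, where $\mu_0$ lives on $\{u=0\}$, $\mu_+$ lives on $\{u>0\}$, and $0<t<1$. With $\zeta=\mu_+(uz)/\mu_+(u)$,
$$
\Delta(\mu')=\zeta-(1-t)\mu_0(z)-t\mu_+(z).
$$
This is affine in $t$ and maximal at an interior point, so it is constant. Thus $D_0=\zeta-\mu_0(z)$, and in particular $\zeta>0$.

The weighted average $\zeta$ gives positive weight to the value $z=0$. So some atom of $\mu_+$ has $z>\zeta$. Pairing it with the lowest atom of $\mu_0$ gives $m(S')>\zeta-\mu_0(z)=D_0$, a contradiction. ∎

*Proof of Theorem 5.3(b).* **Upper bound.** Let $a=\max(N_0,0)$. We may assume $a<1$. Put
$$
\beta=\frac{1+a}2,\qquad \sigma=1-\beta,\qquad \rho=\frac\sigma\beta,\qquad\text{so that }\ \beta-\sigma=\frac{1-\rho}{1+\rho}=a .
$$
No law on $S$ has both $\mu(F-\beta u)>0$ and $\mu(\sigma-z)>0$, since this would give $L(\mu)>a$. Separate the convex set of these pairs from the open positive quadrant. This yields $c\in[0,\infty]$ with
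$$
F(u,z)\le\beta u+c(z-\sigma)\quad\text{on }S, \tag{5}
$$
where $c=\infty$ means $z\ge\sigma$.

Suppose $c\ge\rho$. Since $F\ge0$, (5) implies $z\ge\sigma(1-u/\rho^2)$ on $S$. So $S$ lies in the convex hull of
$$
S'=\{(0,1),\ (0,\sigma),\ (\rho^2,0),\ (1,0),\ (1,1)\}.
$$
The increasing pairs join $(1,1)$ to $(0,\sigma)$ or to $(\rho^2,0)$, with values $\beta$ and $a$. So $m(S')\le\beta$.

Suppose $c<\rho$. Then (5) gives $\beta u+cz\ge c\sigma$ and $\sigma u+(1-c)z\le1-c\sigma$. So $S$ lies in the convex hull of
$$
S'=\{(0,1),\ (0,\sigma),\ (c\rho,0),\ (1,0),\ (1,z^*),\ (c/\rho,1)\},\qquad z^*=\beta\,\frac{1-c\rho}{1-c}<1 .
$$
The lower point of an increasing pair is $(0,\sigma)$ or $(c\rho,0)$. Pairs from $(0,\sigma)$ have value at most $1-\sigma=\beta$. The pair from $(c\rho,0)$ to $(c/\rho,1)$ is increasing only if $c>0$, and then has value $a$. The pair from $(c\rho,0)$ to $(1,z^*)$ has value
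$$
\beta\,\frac{(1-\sqrt{c\rho})^2}{1-c}\le\beta(1-c),
$$
since $\sqrt{c\rho}\ge c$. In both cases, Theorem 5.2 gives $D_0\le\beta$.

**Sharpness.** Fix $a\in[0,1)$, define $\beta$ and $\sigma$ as above, and let $\delta\in(0,1)$. Put
$$
u_\delta=\frac{\delta}{1-(1-\delta)\sigma},\qquad z_\delta=1-\sigma u_\delta .
$$
Then $u_\delta+z_\delta-1=\beta u_\delta=\delta z_\delta$ and $1-u_\delta=(1-\delta)z_\delta$. Take a profile with support
$$
S=\{(0,\sigma),\ (\delta,0),\ (1,0),\ (u_\delta,z_\delta)\}.
$$
One exists for every $\Gamma>1$, since both $u=0$ and $u=1$ occur.

Only two pairs could have $L>0$. The pair of $(u_\delta,z_\delta)$ with $(\delta,0)$ gives equality in (2), so it has $L\le0$. The pair with $(0,\sigma)$ has $L(\mu)=\beta-\mu(z)$, whose supremum is $\beta-\sigma$. Hence $N_0=a$.

Now let $S\subseteq\operatorname{conv}S'$. A point on an edge of the square is a mixture only of points on that edge. So $S'$ contains some $(0,z')$ with $z'\le\sigma$, and some $(u',0)$ with $u'\le\delta$.

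The affine function $z+\sigma u-1$ vanishes at $(u_\delta,z_\delta)$ and is nonpositive on $\{u=0\}$. Since $u_\delta>0$, the set $S'$ contains a point $(u,z)$ with $u>0$ and $z\ge1-\sigma u\ge\beta$. Pair it with $(0,z')$ if $u\le\sqrt\delta$, and with $(u',0)$ otherwise. This gives
$$
D_0\ge\min\Big\{\beta-\sigma\sqrt\delta,\ \ \beta\,\frac{1-\delta^{1/4}}{1+\delta^{1/4}}\Big\},
$$
which tends to $\beta$ as $\delta\to0$. ∎

## F. Outcome shifts

*Proof of Proposition 5.4.* Suppose $g^*<\tau$. Use the construction of Appendix B with
$$
\Phi((u,z),s)=\begin{cases}(1,\ \min(1,z/u)),&s<u,\\ (0,\ (z-u)_+/(1-u)),&u\le s<1.\end{cases}
$$
This has mean $(u,z)$. Under $P^\xi$, we have $Z_1-Z^\xi=g\le g^*$ almost everywhere on $\{U^\xi=1\}$. The complement has target mass at most $\Gamma t$. So every large subgroup has outcome decay at most $g^*+2\Gamma t/\epsilon$. This is below $\tau$ with probability tending to one as $\kappa\to0$. Conclude as in Theorem 3.3(a).

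Suppose $g^*>\tau$. Since $U\le1$, the outcome decay of any $h$, at any member of $\mathcal P$, is at least
$$
\frac{E_1[h\ell]-\Gamma E_0[h\ell]}{E_1h}. \tag{6}
$$
The set $A=\{U>0,\ g>\tau\}$ has positive mass in both domains, and $Z<U$ on it because $\tau\ge0$. So at $h=\mathbb 1_A$, expression (6) equals $E_1[g\mid A]>\tau$.

Take $\epsilon<\min(P_0(A),P_1(A))$. Run the naming procedure of Section 4 with (6) in place of $L$, and with $\theta$ also recording target losses. The radius $r$ remains valid, since each domain contributes $2k$ probabilities. The integrals in (6) are linear in $\theta$. Along the nested partitions of Appendix C, the cell averages of $\mathbb 1_A$ converge to $\mathbb 1_A$ in $L^1(P_0)$, and hence in $L^1(P_1)$. Validity and consistency therefore follow as in Theorem 4.1. ∎
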